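# The limits of disclosure in large group contests

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much investment disclosure alone can elicit in an all-pay contest among a fixed number $n$ of groups of size $m$. Valuations $v$ are i.i.d., with a continuous density on an interval whose upper end is one. A principal observes them, commits to arbitrary private messages, and selects the equilibrium. Investments are aggregated by a CES technology with exponent $\rho>0$. For $\rho>1$, including best-shot aggregation, expected total investment is bounded in $m$ under every policy. For $\rho\le 1$, its maximum grows linearly in $m$. For additive aggregation ($\rho=1$) and full participation, we solve the design problem asymptotically: the maximum is $m\,\mathbb E[v\min\{1,nv/2\}]+o(m)$, and it is approached by private messages about the closeness of the race. With additive aggregation, an outside option of at least $1/(2n^2)$, and groups equally likely to win, disclosure asymptotically extracts the entire net surplus.

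## 1 Introduction

Lobbying coalitions, donor networks and research consortia compete for prizes that all members of the winning side enjoy. A large group has much at stake in such a contest, but each member would rather have the others pay. The organizer often cannot tax or exclude anyone. She may, however, control what the contestants know.

Boosey, Brookins and Ryvkin (2025, henceforth BBR) study this instrument in an all-pay auction between groups. They compare no disclosure (ND), within-group disclosure (WD) and full disclosure (FD) of valuations. Their main model has best-shot aggregation, and they find that WD improves on ND by coordinating each group on its leader. For additive aggregation they offer numerical evidence and a conjecture about the same comparison. Under WD and FD only leaders invest, so expected investment is at most one person's valuation, however large the groups are. This leaves open whether free riding is a limitation of these particular policies or of disclosure itself.

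In this paper, we consider all disclosure policies. As in BBR, the principal knows the valuations, which are i.i.d. and bounded. We let her commit to any private messages and select the equilibrium. There are $n$ groups of size $m$, and a group's performance is $(\sum_j x_{ij}^\rho)^{1/\rho}$, where $x_{ij}$ are its members' investments. We hold $n$ fixed, let $m$ grow, and normalize the highest possible valuation to one. The answer changes abruptly at the additive technology, $\rho=1$.

For $\rho>1$, no policy overcomes free riding. Expected total investment is bounded by a constant independent of $m$. For $\rho>2$, the constant can be taken to be $(\rho/\pi)\tan(\pi/\rho)$, so WD is close to optimal for large groups when the technology is close to best-shot.

For $\rho=1$, the conclusion is reversed. With full participation, the largest expected total investment is

$$m\,\mathbb E\big[v\min\{1,\;nv/2\}\big]+o(m).$$

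With two groups and uniform valuations this is about $m/3$, two thirds of the surplus. The leader equilibria of WD and FD yield at most $1$. The policies that approach the optimum make all valuations public. What they ration is news about how close the race is.

Two extensions complete the analysis. With complementary investments, $0<\rho<1$, maximal investment is again linear in $m$. With endogenous entry, the bound for $\rho>1$ survives. In the additive case with entry, among equilibria that give groups equal chances, disclosure asymptotically collects the whole net surplus if the outside option is at least $1/(2n^2)$.

Section 2 discusses earlier work, and Section 3 sets up the model. Sections 4 and 5 treat $\rho>1$ and $\rho=1$. Section 6 contains the extensions, and Section 7 concludes. Proofs not given in the text are in Appendix A.

## 2 Related literature

The view that large groups fail to act on their interests goes back to Olson (1965). Katz, Nitzan and Rosenberg (1990) show that group size does not affect total spending in an additive lottery contest for a public good. Baik, Kim and Na (2001) and Topolyan (2014) analyze additive group all-pay auctions under complete information. Private valuations are studied by Barbieri and Malueg (2016) for best-shot aggregation, and by Barbieri, Kovenock, Malueg and Topolyan (2019) for weakest-link aggregation. Barbieri and Topolyan (2025) allow teammates with complementary efforts to share a group-specific correlation device. We use an equilibrium of their kind as a fallback in our construction.

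Disclosure in contests among individuals is studied by Morath and Münster (2008) and Zhang and Zhou (2016), among others. BBR bring the question to groups with entry. We keep their informed principal and optimize over the Bayes correlated equilibria of Bergemann and Morris (2016).

Our positive result is closest in spirit to the literature on turnout. Palfrey and Rosenthal (1983) find high-turnout equilibria built on near ties. Pogorelskiy (2014) shows that correlated signals sustain high turnout in large electorates. The idea of using a mediator to keep a race close is due to this work. Voting, however, is a binary choice. With divisible investments, exact ties cannot occur, and a race that is close enough to make a weak member pay may invite a strong member to buy the victory. This tension determines our formula, and it destroys the mechanism when $\rho>1$.

Our upper bound in the additive case uses the fact that few independent variables can each have much influence on an event (Mailath and Postlewaite, 1990; Al-Najjar and Smorodinsky, 2000). Mailath and Postlewaite use it to show that large groups cannot finance a public good when types must be elicited. Our principal observes the types, but every payment must be voluntary.

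## 3 Model setup

There are $n\ge2$ groups, each with $m$ risk neutral players. Player $ij$ knows her valuation $v_{ij}$. Valuations are drawn independently from a distribution $F$ on $[\underline v,1]$, $0\le\underline v<1$, whose density is continuous on this interval and positive a.e. Players simultaneously choose investments $x_{ij}\ge0$. The performance of group $i$ is

$$X_i=\Big(\sum_{j}x_{ij}^{\rho}\Big)^{1/\rho},\qquad \rho\in(0,\infty],$$

where $\rho=\infty$ means $X_i=\max_jx_{ij}$. The highest performance wins, with ties broken uniformly. Members of the winning group receive their valuations, and everyone pays her investment. All players participate until Section 6.2.

**Information disclosure.** A *policy* maps each profile of valuations to a lottery over profiles of private messages. The principal commits to a policy, and the players then play a Bayes–Nash equilibrium. ND sends no messages, WD reveals the valuations in one's own group, and FD reveals all valuations.

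**The principal's objective.** Let $T=\mathbb E\sum_{ij}x_{ij}$ be expected total investment, and let $T_m^*$ be its supremum over policies and equilibria. BBR's main objective, $\mathbb E\sum_iX_i$, equals $T$ for $\rho=1$. It is at most $T$ for $\rho>1$ and at least $T$ for $\rho<1$. Our upper bounds for $\rho>1$ and lower bounds for $\rho<1$ therefore apply to it as well.

**Analysis.** For $\rho<\infty$, call $y_{ij}=x_{ij}^\rho$ a player's *input*. An input $y$ costs $c(y)=y^\gamma$, where $\gamma=1/\rho$. Define

$$Y_i=\sum_jy_{ij},\qquad D_i=Y_i-\max_{k\ne i}Y_k .$$

In equilibrium $x_{ij}\le v_{ij}$, since investing zero is feasible. Also $\mathbb P(D_i=0)=0$, since otherwise a member of group $i$ would gain from an arbitrarily small increase. Let $I$ be the winner, $J$ the runner-up (breaking ties by index), and $W=Y_I-Y_J>0$ the winning margin.

Cutting one's input by $\min\{d,y_{ij}\}$ can change the outcome only if $0<D_i\le d$. Raising it by slightly more than $d$ wins whenever $-d\le D_i<0$. Neither deviation is profitable given a player's information. Averaging over her messages gives, for each $d>0$,

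$$v_{ij}\,\mathbb P(0<D_i\le d\mid v_{ij},y_{ij})\ \ge\ c(y_{ij})-c\big((y_{ij}-d)^+\big),\tag{1}$$

$$v_{ij}\,\mathbb P(-d\le D_i<0\mid v_{ij},y_{ij})\ \le\ c(y_{ij}+d)-c(y_{ij}).\tag{2}$$

## 4 Between additive and best-shot aggregation ($\rho>1$)

Multiply (1) and (2) by $y_{ij}/v_{ij}$, sum over players, and take expectations. The left side of (1) becomes $\mathbb E[Y_I\mathbf 1_{W\le d}]$. The left side of (2) becomes at least $\mathbb E[Y_J\mathbf 1_{W\le d}]$. Subtracting,

$$\mathbb E\sum_{ij}\frac{y_{ij}}{v_{ij}}\Big[2c(y_{ij})-c\big((y_{ij}-d)^+\big)-c(y_{ij}+d)\Big]\ \le\ \mathbb E\big[W\mathbf 1_{W\le d}\big].\tag{3}$$

The left side has a term for each player, whereas the right side is at most $d$. For $\rho>1$ the cost $c$ is strictly concave, so the bracket is positive when $d\le y_{ij}$. It is negative for large $d$, and no single $d$ suits all players. In Appendix A.1 we average (3) over $d$ in a way that makes every active player's term positive. This gives our first result.

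**Proposition 1.** *Suppose $\rho\in(1,\infty]$. There is a constant $C$, depending only on $n$, $\rho$ and $F$, such that $T_m^*\le C$ for all $m$. If $\rho>2$, one can take*

$$C=\frac{\rho}{\pi}\tan\frac{\pi}{\rho},$$

*interpreted as $1$ when $\rho=\infty$.*

With concave costs, the saving from a cut exceeds the cost of an equal increase. An active player must therefore find narrow victories more likely than narrow defeats. But every narrow victory is a narrow defeat for another group with almost the same total input. The required optimism cannot be given to many players at once.

For $\rho\ge1$, the *leader equilibria* of BBR, in which only the highest valuation in each group is active, remain equilibria under WD and FD. Indeed, a teammate who invests $x$ raises performance by at most $x$, which even the leader does not find worthwhile. Both equilibria yield $T\le1$. Under WD, revenue equivalence shows that $T$ is the expected second highest of the leaders' valuations, which tends to $1$.

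**Example 1.** As $m\to\infty$, WD obtains at least 78% of the optimum when $\rho=4$, and at least 96% when $\rho=10$. Under best-shot aggregation it is asymptotically optimal among all policies.

## 5 Additive aggregation ($\rho=1$)

We first explain the two constraints that limit the principal, and then describe a policy that meets them. The formal arguments are in Appendices A.2 and A.3.

### 5.1 What limits investment

The first constraint comes from the strongest players. By (2), a player with valuation near $1$ cannot believe that her group loses by less than $d$ with probability much above $d$. In a large group, most players' valuations say almost nothing about the outcome. The density of the margin near zero is therefore at most about one. By (1), a player of type $v$ who invests needs this density to be at least $1/v$ given her information. Hence she can be made to invest with probability at most about $v$.

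The second constraint is that the runner-up spends nearly as much as the winner in a close race. Half of what these two groups invest must come from players who lose. A player who invests $x$ must be pivotal with probability at least $x/v$. Her expected losing investment is thus at most $x(1-x/v)$, which is largest at $x=v/2$.

These constraints suggest that type $v$ should invest $v/2$ with probability $v$. She also cannot be expected to pay more than $v/n$, her gain from the contest. Appendix A.2 shows that no reallocation across types, messages or groups does better:

$$\limsup_{m\to\infty}\frac{T_m^*}{m}\ \le\ n\,\mathbb E\min\Big\{\frac{v^2}{2},\frac vn\Big\}.\tag{4}$$

### 5.2 The close-race policy

The limiting form of the policy is as follows. The principal secretly draws two finalist groups and a margin between them, uniform on $[-1/n,1/n]$. A player of type $v$ has the *stake* $\min\{v/2,1/n\}$. She is called on to invest her stake if her group is a finalist and the absolute margin is below her stake. Types above $2/n$ also receive false alarms when their group is not a finalist, so that every type $v$ is called with probability $v$.

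Given a call, the margin has density $1/v$ near zero. The player is just willing to pay her stake and does not want to add to it. A player who is not called learns that the race is probably out of her reach.

To make this an exact equilibrium at finite $m$, the investments must add up to the margin that was drawn, without revealing it to anyone. Appendix A.3 does this by matching players across groups by rank, so that their stakes cancel. A bounded number of high types then supply the margin through investments that disguise it. Together with (4), this gives our main result.

**Proposition 2.** *Suppose $\rho=1$ and all players participate. Then*

$$\lim_{m\to\infty}\frac{T_m^*}{m}=\mathbb E\Big[v\min\Big\{1,\frac{nv}{2}\Big\}\Big].$$

*The limit is approached by policies that, in addition to sending private recommendations, make all valuations public.*

The total surplus is $m\,\mathbb E[v]+o(m)$. In the limit, types above $2/n$ give up their entire gain, and lower types keep a share $1-nv/2$ of it. Concealing valuations, the choice that separates ND, WD and FD, adds nothing to first order once private recommendations are available.

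**Example 2.** For $F$ uniform on $[0,1]$, the limit is $\frac12-\frac{2}{3n^2}$. The principal collects $2/3$ of the surplus with two groups, $23/27$ with three, and $11/12$ with four.

### 5.3 Comparison with ND, WD and FD

Equilibria under ND are not known explicitly in the additive case. The first constraint of Section 5.1 nevertheless bounds them (Appendix A.4).

**Corollary 1.** *Suppose $\rho=1$ and all players participate. Then $T/T_m^*\to0$ along the leader equilibria of WD and FD, and along any sequence of symmetric equilibria of ND.*

## 6 Extensions

### 6.1 Complementary investments

For $\rho<1$, the cost of input is strictly convex and its marginal cost at zero vanishes. Every member of a finalist group is then willing to invest something. The construction in Appendix A.3 covers this case too.

**Proposition 3.** *Suppose $0<\rho<1$ and all players participate. Then*

$$\mathbb E\big[v^{1/(1-\rho)}\big]\le\liminf_{m\to\infty}\frac{T_m^*}{m}\le\limsup_{m\to\infty}\frac{T_m^*}{m}\le\mathbb E[v].$$

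The bounds merge as $\rho\to0$. Propositions 1–3 together show that, for $\rho>0$, maximal investment is of order $m$ if $\rho\le1$ and bounded otherwise.

### 6.2 Endogenous entry

We now add BBR's entry stage. After the principal commits to a policy, players learn their valuations and independently choose between entering and an outside option $\omega>0$. The principal observes the entrants and their valuations, and then sends messages. A group without entrants cannot win.

Let $T_m^*(\omega)$ be the supremum of $T$ over policies and equilibria in which all groups are ex ante equally likely to win. This class includes all symmetric equilibria of symmetric policies.

**Proposition 4.** *Let $\omega>0$.*

*(i) If $\rho>1$, then $T$ is bounded uniformly over $m$, all policies and all equilibria. The explicit bound for $\rho>2$ is unchanged.*

*(ii) If $\rho=1$, then*

$$\mathbb E\min\Big\{\frac{nv^2}{2},(v-n\omega)^+\Big\}\le\liminf_{m\to\infty}\frac{T_m^*(\omega)}{m}\le\limsup_{m\to\infty}\frac{T_m^*(\omega)}{m}\le\mathbb E(v-n\omega)^+ .$$

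*The two bounds coincide if $\omega\ge1/(2n^2)$.*

The upper bound uses only voluntary entry and equal chances, so it would also bind a principal who could charge entrants directly. When $\omega\ge1/(2n^2)$, the rent that an entrant must receive anyway covers the rent that she could secure by free riding. Disclosure then does as well as compulsory fees. With two groups, $\omega\ge1/8$ suffices.

## 7 Concluding remarks

Whether information can mobilize a large group depends on how its members' investments combine. If concentrating a given budget in fewer hands raises performance, even slightly, every policy leaves investment bounded. Otherwise the principal can collect a positive share of the surplus. The message that does so tells a player that the race may be close enough for her to matter.

The positive results rely on commitment, on the principal's knowledge of valuations, and on her choice of equilibrium. We have not determined the optimum at a fixed group size. The exact limit also remains open for $\rho<1$, for $1<\rho<\infty$, and for additive contests with $0<\omega<1/(2n^2)$.

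## Appendix A Missing derivations and proofs

### A.1 Proof of Proposition 1

Let $\rho=\infty$. Ties between groups at the top have probability zero, since a tied top investor would gain from a small increase. A player who drops to zero therefore changes the outcome only if she is the unique highest investor. Her expected investment is at most the probability of this event. These events are disjoint, so $T\le1$.

Now let $1<\rho<\infty$, so that $0<\gamma<1$. Define

$$\Delta(t)=2-\big((1-t)^+\big)^\gamma-(1+t)^\gamma,\qquad \kappa(e)=\int_0^\infty\Delta(t)\,t^{-2-e}\,dt,\quad e\in[0,\gamma].$$

Up to a constant, $\kappa$ is a fractional Laplacian of a one-sided power. Such integrals are classical, and we compute the two values we need.

Since $\Delta(t)=O(t^2)$ at zero and $O(t^\gamma)$ at infinity, the integral converges absolutely and $\kappa$ is continuous. The derivative of $(1/t\pm1)^{1+\gamma}$ is $-(1+\gamma)(1\pm t)^\gamma t^{-2-\gamma}$. Hence

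$$\kappa(\gamma)=\lim_{\varepsilon\downarrow0}\frac{1+\varepsilon^{-1-\gamma}\big[2-(1-\varepsilon)^{1+\gamma}-(1+\varepsilon)^{1+\gamma}\big]}{1+\gamma}=\frac1{1+\gamma}>0 .$$

Integration by parts and Euler's integral give

$$\kappa(0)=\int_0^\infty\frac{\Delta'(t)}t\,dt=\gamma\ \mathrm{p.v.}\!\int_0^\infty\frac{s^{\gamma-1}}{1-s}\,ds=\pi\gamma\cot\pi\gamma .$$

For $y_{ij}>0$, the bracket in (3) equals $y_{ij}^\gamma\Delta(d/y_{ij})$. Fix $e\in[0,\gamma)$ and integrate (3) with respect to $d$, with weight $d^{-2-e}$. This yields

$$\kappa(e)\,\mathbb E\sum_{ij}\frac{y_{ij}^{\gamma-e}}{v_{ij}}\ \le\ \frac{\mathbb E[W^{-e}]}{1+e}.$$

Fubini's theorem applies because $y_{ij}^{\gamma-e}/v_{ij}\le v_{ij}^{-e/\gamma}$, and a bounded density implies $\mathbb E[v^{-\theta}]<\infty$ for all $\theta<1$. Since $y_{ij},v_{ij}\le1$, we have $x_{ij}=y_{ij}^\gamma\le y_{ij}^{\gamma-e}/v_{ij}$. Thus, whenever $\kappa(e)>0$,

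$$T\le\frac{\mathbb E[W^{-e}]}{(1+e)\kappa(e)}.\tag{5}$$

If $\rho>2$, then $\kappa(0)>0$, and $e=0$ gives the stated constant.

In general, continuity provides $e\in(0,\gamma)$ with $\kappa(e)>0$. Fix $\theta\in(e/\gamma,1)$. Apply (2) to one member of each group and use $c(y+d)-c(y)\le d^\gamma$:

$$\mathbb P(W\le d)\le\sum_i\mathbb P(-d\le D_i<0)\le n\,\mathbb E\min\{1,d^\gamma/v\}\le n\,\mathbb E[v^{-\theta}]\,d^{\gamma\theta}.\tag{6}$$

Because $\gamma\theta>e$, this bounds $\mathbb E[W^{-e}]$ independently of $m$, the policy and the equilibrium. ∎

### A.2 Equation (4)

Fix a policy and an equilibrium. Draw a player uniformly at random, and let $i$, $v$ and $x$ be her group, valuation and investment. Then $T=nm\,\mathbb E[x]$. Put $p=x/v$ and, for $t\in(0,1]$,

$$w_t=\mathbb P(i=I,\,W\le t\mid v,x),\qquad r_t=\mathbb P(i=J,\,W\le t\mid v,x).$$

Both have mean $\Phi(t)=\mathbb P(W\le t)/n\le1/n$. By (1) and (2),

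$$w_t\ge\frac{\min\{x,t\}}v,\qquad r_t\le\frac tv,\qquad w_1+r_1\le1.\tag{7}$$

In particular, $p\le w_1$ and $r_1\le1-p$.

*Influence.* For any event $A$, the variables $\mathbb P(A\mid v_{ij})-\mathbb P(A)$, $j=1,\dots,m$, are projections of $\mathbf 1_A-\mathbb P(A)$ onto mutually orthogonal subspaces. Their variances sum to at most $1/4$. Let $\delta_m=1/(2\sqrt m)$. By the Cauchy–Schwarz inequality, every measurable $\psi$ with values in $[0,1]$ satisfies

$$\big|\mathbb E[\psi(v)w_t]-\Phi(t)\mathbb E\psi(v)\big|\le\delta_m,\qquad\big|\mathbb E[\psi(v)r_t]-\Phi(t)\mathbb E\psi(v)\big|\le\delta_m.\tag{8}$$

Take $\psi=\mathbf 1_{v>h}$ with $h\in(0,1)$. Then (7) and (8) give $\Phi(t)\le t/h+\delta_m/(1-F(h))$. Letting $m\to\infty$ and then $h\to1$, we obtain, for each fixed $t$ and uniformly over policies and equilibria,

$$\Phi(t)\le t+o(1).\tag{9}$$

*Balance.* We have $\mathbb E[x(w_1-r_1)]=\mathbb E[W\mathbf 1_{W\le1}]/(nm)\le1/(nm)$. Since $p\le w_1$,

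$$\mathbb E[x]\le\mathbb E[\Lambda]+\frac1{nm},\qquad\text{where }\Lambda=x(1+r_1-p).\tag{10}$$

*Low types.* From $r_1\le1-p$ we get $\Lambda\le2vp(1-p)\le\min\{2x,v/2\}$. If $x\ge t$, then $vw_t/t\ge1$. Hence, in all cases,

$$\Lambda\le2t+\frac{v^2w_t}{2t}.$$

Apply (8) and (9), and then let $t\to0$. This gives

$$\limsup_m\mathbb E[\Lambda\mathbf 1_{v\le2/n}]\le\tfrac12\mathbb E[v^2\mathbf 1_{v\le2/n}].\tag{11}$$

*High types.* Write

$$\Lambda=\frac v2(p+r_1)+\Big(\frac v2-x\Big)(p-r_1).$$

By (7), $w_t-r_t\ge0$ for $t<x$, and $w_t-r_t\ge p-r_1$ for $x\le t\le1$. If $x\le v/2$, the second term of $\Lambda$ is therefore at most $\int_0^{v/2}(w_t-r_t)\,dt$. If $x>v/2$, then $p>1/2>r_1$, so that term is negative while the integral is nonnegative. In both cases,

$$\Lambda\le\frac v2(w_1+r_1)+\int_0^{v/2}(w_t-r_t)\,dt .$$

Applying (8) to each term, with $\psi=\mathbf 1_{v>\max\{2/n,\,2t\}}$ under the integral, gives

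$$\mathbb E[\Lambda\mathbf 1_{v>2/n}]\le\tfrac1n\mathbb E[v\mathbf 1_{v>2/n}]+2\delta_m.\tag{12}$$

Equations (10)–(12) imply (4). ∎

### A.3 The close-race policy and proofs of Propositions 2 and 3

Let $\rho\le1$, so that $c$ is convex. Fix parameters as follows.

- If $\rho=1$, let $b=0$ and $\lambda=1$. If $\rho<1$, choose $b\in(0,n^{-\rho})$ and let $\lambda=c'(b)$.
- Choose $L$ with $b/\gamma<L<1/(n\lambda)$, and choose $\phi\in(0,\lambda)$. This is possible because $b/\gamma=c(b)/\lambda$. Note that $n\phi L<1$ and $2L\lambda<1$.
- If $\rho=1$, choose a continuous nondecreasing function $s$ on $[0,1]$ with $0\le s(v)\le\min\{v/2,L\}$ and $s(1)>0$.

Let $Q:[0,1]\to[0,1]$ be a continuous quantile function with $Q(1)=1$, and let $\eta_m\to0$. Relabel each group so that $v_{i1}\ge\dots\ge v_{im}$. Call a profile of positive valuations *regular* if $|v_{ij}-Q(1-j/m)|\le\eta_m$ for all $i,j$. In the lemma and its proof, expectations over $v$ refer to the distribution with quantile function $Q$, and limits are uniform over regular profiles.

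**Lemma 1.** *For all large $m$, at every regular profile the complete-information contest has a correlated equilibrium in which each group wins with probability $1/n$ and*

$$\frac Tm\to\begin{cases}n\phi\,\mathbb E[v\,s(v)]&\text{if }\rho=1,\\[2pt] n\phi\,(b/\gamma)\,\mathbb E[v^{1/(1-\rho)}]&\text{if }\rho<1.\end{cases}$$

*Proof.* Choose a small $u>0$ and then a large integer $K$ such that

$$\begin{gathered}b+u<\min\{1,\gamma L\},\qquad Ku\ge L+u,\qquad Ku\min\{1,\gamma-1\}\ge b,\\ c'(b+u)\Big(2L+\frac{L^2}{2Ku}\Big)<1,\qquad L-\frac{L^2}{2Ku}\ge\frac b\gamma .\end{gathered}\tag{13}$$

Each player is told only her own recommended input. In this proof $I$, $J$ and $W$ are drawn by the principal. Step 4 shows that they describe the actual outcome.

*Step 1: Roles.* With probability $n\phi L$ there is a *close race*. The principal draws an ordered pair of *finalists* $(I,J)$ uniformly, and independently draws $W$ uniform on $(0,L]$. Otherwise there is a *landslide*, with a uniformly drawn winner $I$. A group that is not a finalist is *idle*. In a landslide all groups are idle.

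A given group is idle with probability $1-2\phi L$. Its designated margin as a finalist, $W$ for $I$ and $-W$ for $J$, has unconditional density $\phi$ on $[-L,L]$.

*Step 2: Recommendations to finalists.* Players of ranks $1,\dots,2K+1$ are *adjusters*, and the others are *ordinary*. An ordinary player has a stake $y_{ij}$ and a window $\ell_{ij}$.

- If $\rho=1$, let $a_j=\min_iv_{ij}$, $y_{ij}=s(a_j)$ and $\ell_{ij}=\min\{a_j/2,L\}$.
- If $\rho<1$, let $y_{ij}=\beta_i\,b\,v_{ij}^{1/(\gamma-1)}$ and $\ell_{ij}=L$. Here $\beta_i=\min_kS_k/S_i$, where $S_i$ is the sum of $v_{ij}^{1/(\gamma-1)}$ over ordinary members. Then $\beta_i\le1$, $\beta_i\to1$, and $c'(y_{ij})=\lambda\beta_i^{\gamma-1}v_{ij}$.

An ordinary finalist is told to supply her stake if $W\le\ell_{ij}$, and zero otherwise. For every $W$, the ordinary inputs of the two finalists have equal sums.

For the adjusters, draw $\tau$ uniform on $[0,u)$. Write $\tau+W=Nu+\tau'$, with $N$ an integer and $\tau'\in[0,u)$. By (13), $N\le K$.

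- In $J$, rank 1 supplies $b+\tau$. A uniformly chosen set of $K$ of the other $2K$ adjusters supplies $b+u$ each, and the rest supply $b$ each.
- In $I$, rank 1 supplies $b+\tau'$. A uniformly chosen set of $K+N$ of the other adjusters supplies $b+u$ each, and the rest supply $b$ each.

Thus $Y_I-Y_J=W$ exactly. Given $W$, the remainder $\tau'$ is uniform on $[0,u)$, and $N$ has mean $W/u$.

For a given player, let $k_y(d)$ be the joint density that her group is a finalist with margin $d\in[-L,L]$ and she is told $y$. For rank 1 this is also a density in $y$. The values are:

| Player and recommendation | $k_y(d)$ |
|---|---|
| Ordinary, positive stake | $\phi$ on $[-\ell_{ij},\ell_{ij}]$, zero elsewhere |
| Rank 1, $y\in[b,b+u)$ | $\phi/u$ |
| Other adjuster, $y=b+u$ | $\frac\phi2\big(1+\frac{d^+}{Ku}\big)$ |
| Other adjuster, $y=b$ | $\frac\phi2\big(1-\frac{d^+}{Ku}\big)$ |

*Step 3: False alarms.* Idle players are sometimes given positive recommendations too. We choose the frequencies so that, for a player with valuation $v$, each positive recommendation $y$ has total probability

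$$v\,k_y(0)/c'(y).\tag{14}$$

For rank 1, (14) is a density in $y$. All remaining idle recommendations are zero.

Consider an adjuster. Her valuation tends to $1$, and $\int k_y\le k_y(0)\big(2L+L^2/(2Ku)\big)$. By (13), the extra probability required by (14) is nonnegative for large $m$. Summed over her positive recommendations, it is at most $\phi/\lambda-2\phi L$. This is less than the idle probability $1-2\phi L$, so the false alarms are feasible.

An ordinary player must be told her stake, conditional on being idle, with probability

$$g_{ij}=\frac{\phi\,[\,v_{ij}/c'(y_{ij})-2\ell_{ij}\,]}{1-2\phi L}\ \ge0 .$$

Let $\bar g=(\phi/\lambda-2\phi L)/(1-2\phi L)$, which lies in $(0,1)$. Then $g_{ij}-g(v_{ij})\to0$ uniformly, where

$$g(v)=\frac{\phi(v-2L)^+}{1-2\phi L}\le\bar g\quad\text{if }\rho=1,\qquad g\equiv\bar g\quad\text{if }\rho<1 .$$

Fix $\varepsilon\in(0,1)$ with $(1+\varepsilon)\bar g<1$. Call the player with probability $\mu g_{ij}$, where $\mu=1$ for an idle group in a close race, $\mu=1+\varepsilon$ for the winner of a landslide, and $\mu=1-\varepsilon/(n-1)$ for its losers. Conditional on being idle, $\mu$ has mean one, so (14) holds.

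Within a group, use systematic sampling. Let $P_j$ be the partial sums of the call probabilities of ordinary members, and draw $U$ uniform on $[0,1)$. Call player $j$ if $\lfloor P_j+U\rfloor>\lfloor P_{j-1}+U\rfloor$. The number called up to rank $j$ is within one of $P_j$. Stakes are nonincreasing in $j$ and at most one. Summation by parts therefore shows that the realized sum of ordinary inputs is always within one of its mean.

*Step 4: The designated outcome occurs.* In every realization, an idle group has total input $\mu zm+o(m)$, and a finalist has at least $z'm+o(m)$. Here

$$\begin{aligned}z&=\mathbb E[g(v)s(v)],& z'&=\mathbb E[s(v)\mathbf 1_{v>2L}]&&\text{if }\rho=1,\\ z&=\bar gz',& z'&=b\,\mathbb E[v^{1/(\gamma-1)}]&&\text{if }\rho<1.\end{aligned}$$

For $\rho=1$, the bound for finalists holds because all their ordinary members with $a_j\ge2L$ are called. In both cases $0<z\le\bar gz'<z'$.

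For large $m$, it follows that $I$ wins, the finalists' margins are $\pm W$, and every idle group has $|D_i|>1$. Inputs above one cost more than the prize is worth, so we need only consider deviations within $[0,1]$. These do not affect the outcome when the player's group is idle. Ties after a deviation have probability zero.

*Step 5: Obedience.* Consider a positive recommendation $y$. By (14), the conditional density of the finalist margin is

$$\frac{c'(y)}v\cdot\frac{k_y(d)}{k_y(0)} .$$

For $d<0$ we have $k_y(d)\le k_y(0)$. An increase of $t$ thus gains at most $c'(y)t\le c(y+t)-c(y)$.

Now consider a cut of $t\le y$. Let $\ell$ be the player's window, with $\ell=L$ for adjusters. In the first three rows of the table, $k_y\ge k_y(0)$ on $(0,\ell]$ and $y\le\gamma\ell$. The cut loses at least $c'(y)\min\{t,\ell\}$. It saves at most $\min\{c'(y)t,c(y)\}=c'(y)\min\{t,y/\gamma\}$, so it is unprofitable.

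The last row gives a positive recommendation only if $\rho<1$. For $0\le d\le\min\{b,L\}$, (13) implies

$$c'(b)\Big(1-\frac d{Ku}\Big)\ge c'(b)\Big(1-\frac db\Big)^{\gamma-1}=c'(b-d).$$

So the marginal loss is at least the marginal saving for cuts up to $L$. A larger cut loses $c'(b)\big(L-L^2/(2Ku)\big)\ge c'(b)b/\gamma=c(b)$, which is at least the saving.

It remains to consider a recommendation of zero. If $\rho<1$, or if the player has rank 1, it is almost surely given only when she is idle, and it is optimal. In the other cases $\rho=1$, and we need

$$v\,\mathbb P(\text{told }0,\ -t\le D_i<0)\le t\,\mathbb P(\text{told }0)\qquad\text{for }t\in(0,1].\tag{15}$$

- For an adjuster, the left side is at most $t/2$, and $\mathbb P(\text{told }0)=1-\phi v/2\ge1/2$.
- An ordinary player with zero stake is always told zero, and the left side is at most $v\phi t\le t$.
- For an ordinary player with a positive stake, $\mathbb P(\text{told }0)=1-\phi v$. The left side is $v\phi(\min\{t,L\}-\ell_{ij})^+\le vt(1-\ell_{ij}/L)$, which is zero if $\ell_{ij}=L$. Otherwise $\ell_{ij}/L=a_j/(2L)\ge v-2\eta_m$. Then, for large $m$,

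$$v(1-\ell_{ij}/L)\le v(1-v+2\eta_m)\le1-v+2\eta_mv\le1-\phi v .$$

This proves (15).

*Step 6: Investment.* By (14), an ordinary player's expected investment is

$$\phi v_{ij}\,c(y_{ij})/c'(y_{ij})=\phi v_{ij}y_{ij}/\gamma .$$

Adjusters contribute $O(1)$ in total. Summing over players gives the stated limits. ∎

**Irregular profiles.** Every profile admits the following correlated equilibrium. Let $V_i=\max_jv_{ij}$ if $\rho=1$, and $V_i=(\sum_jv_{ij}^{\rho/(1-\rho)})^{(1-\rho)/\rho}$ if $\rho<1$. Draw the performances $X_i$ from the standard equilibrium of the all-pay auction with valuations $V_i$, in which only the two highest are active (Baye, Kovenock and de Vries, 1996). If $\rho=1$, the leader supplies $X_i$. If $\rho<1$, member $j$ invests $X_i(v_{ij}/V_i)^{1/(1-\rho)}$. Each member is told her group's $X_i$.

Suppose a member changes her investment by $\xi$. Her group's performance then changes by at most $\xi V_i/v_{ij}$. For $\rho<1$ and $X_i>0$, this follows from concavity, because her marginal product is $V_i/v_{ij}$. In the other cases, it follows from $v_{ij}\le V_i$, since only a leader can reduce her investment. The equilibrium condition for bidder $i$ bounds the change in the probability of winning by the change in performance divided by $V_i$. Her gross gain is thus at most $\xi$.

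**Proofs of Propositions 2 and 3.** Let $Q=F^{-1}$, which is continuous. By the Glivenko–Cantelli theorem, the profile is regular with probability tending to one if $\eta_m\to0$ slowly enough. The policy announces all valuations. It uses Lemma 1 at regular profiles and the preceding equilibrium at the others.

For $\rho=1$, take $s(v)=\min\{v/2,L\}$. After letting $m\to\infty$, let $\phi\to1$ and $L\to1/n$. This gives the reverse of (4) for the lower limit, and proves Proposition 2.

For $\rho<1$, let $\phi\to\lambda$ and then $b\to n^{-\rho}$. Then $n\phi b/\gamma\to1$, which gives the lower bound in Proposition 3. Equilibrium payoffs are nonnegative, so $T\le\mathbb E\max_i\sum_jv_{ij}\le m\,\mathbb E[v]+n\sqrt m$. This is the upper bound. ∎

### A.4 Proof of Corollary 1

By Proposition 2, it suffices to show that $T=o(m)$. This is immediate for the leader equilibria.

Under ND, a player maximizes $vH(x)-x$, where the winning probability $H$ does not depend on $v$. The maximal payoff is convex in $v$. Wherever it is differentiable, all maximizers have the same $H(x)$, and hence the same $x$. In a symmetric equilibrium, investment is therefore almost surely a function $x(v)$.

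Fix $t,h\in(0,1)$, and let $A=\{v\le h:x(v)\ge t\}$. By (7)–(9),

$$\frac th\,\mathbb P(A)\le\mathbb E[w_t\mathbf 1_A]\le\big(t+o(1)\big)\mathbb P(A)+\delta_m .$$

Hence $\mathbb P(A)\to0$, and $\limsup\mathbb E[x]\le t+1-F(h)$. Let $t\to0$ and $h\to1$. ∎

### A.5 Proof of Proposition 4

**(i)** Set $W=\infty$ if fewer than two groups have entrants, and $D_i=\infty$ if group $i$ has no rival with entrants. Inequalities (1)–(3) and (5) hold for entrants, and the argument for $\rho=\infty$ is unchanged. Only (6) needs to be replaced.

Let $M_i$ be the number of entrants in group $i$, with mean $\nu$. Let $A=\{M_i\ge1,\ -d\le D_i<0\}$ and $q=d^\gamma/\omega$. Entrants have $v\ge\omega$, so (2) gives $\mathbb E[M_i\mathbf 1_A]\le\nu q$. Entry decisions are independent, so the Chernoff bound gives $\mathbb P(M_i<\nu/2)\le\exp(-\nu/8)$. Therefore, for $\theta\in(0,1)$ and $q\le1$,

$$\mathbb P(A)\le2q+\min\{\nu q,\exp(-\nu/8)\}\le\Big(2+\nu^\theta\exp\big(-(1-\theta)\nu/8\big)\Big)q^\theta .$$

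The last coefficient is bounded in $\nu$. This gives (6) with a different constant.

**(ii)** *Upper bound.* Let $E_{ij}$ indicate entry, and let $\chi_i$ indicate that group $i$ wins. Voluntary entry implies $\mathbb E[x_{ij}]\le\mathbb E[E_{ij}(v_{ij}\chi_i-\omega)]$. The sum $\sum_jE_{ij}v_{ij}$ has variance at most $m$, and $\mathbb E\chi_i\le1/n$. Hence

$$T\le\sum_{ij}\mathbb E\Big[E_{ij}\Big(\frac{v_{ij}}n-\omega\Big)\Big]+n\sqrt m\le m\,\mathbb E(v-n\omega)^++n\sqrt m .$$

*Lower bound.* Assume $n\omega<1$, as otherwise there is nothing to prove. Fix $v_0\in(n\omega,1)$, and let

$$s(v)=\min\Big\{\frac v2,\ L,\ \frac1n\Big(1-\frac{v_0}v\Big)^+\Big\},\qquad Q=\max\{F^{-1},v_0\}.$$

In Lemma 1, choose $u<(1-v_0)/n$. Assign the valuation $\max\{v_{ij},v_0\}$ to each entrant, and $v_0$ to each non-entrant. The principal announces the entrants and their valuations. If the assigned profile is regular, she uses the equilibrium of Lemma 1 for that profile. Otherwise she uses the fallback equilibrium among the groups with entrants.

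At a regular profile with $m$ large, players assigned $v_0$ are ordinary and have zero stakes. Their absence is immaterial, and a lower true valuation only makes deviations less attractive. The recommendations are thus obeyed after every entry profile.

Suppose all other players with valuations above $v_0$ enter. Their assigned valuations are then i.i.d. with quantile function $Q$, whatever lower types do. One player's valuation shifts each order statistic by at most one rank. So, for a suitable sequence $\eta_m$, the assigned profile is regular with probability tending to one, uniformly in her valuation.

Consider an entrant with $v>v_0$ at a regular profile. Her group wins with probability $1/n$. If she is ordinary, her expected investment is at most $vs(v)\le(v-v_0)/n$. If she is an adjuster, it is at most $u$, which is below $(v-v_0)/n$ for large $m$. Her payoff is therefore at least $v_0/n>\omega$. At irregular profiles her payoff is nonnegative. For large $m$, she strictly prefers to enter.

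It remains to specify entry by types at or below $v_0$. We use the usual fixed-point argument (cf. Milgrom and Weber, 1985). The entry probabilities $\sigma:[\underline v,1]\to[0,1]$ that equal one above $v_0$ form a convex, weakly compact subset of $L^2(F)$. A player's ex ante payoff is affine in her own $\sigma$. It is jointly weakly continuous in her own and the others' common $\sigma$, because it integrates bounded measurable continuation payoffs against products of functions of independent types. The Kakutani–Fan–Glicksberg theorem gives a symmetric fixed point. By the preceding paragraph, this is an equilibrium of the unrestricted entry game. By symmetry, all groups are equally likely to win.

Lemma 1 now gives $\liminf T_m^*(\omega)/m\ge n\phi\,\mathbb E[vs(v)]$. Letting $\phi\to1$, $L\to1/n$ and $v_0\to n\omega$ yields the lower bound.

Finally, $v-nv^2/2\le1/(2n)$ for all $v$. The two bounds therefore coincide when $n\omega\ge1/(2n)$. ∎
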